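# An Exponential Lower Bound for Bounded Baselines under Truncated Sampling in Tabular RLVR

Claude

*Autonomous unpublished manuscript*

## Abstract

When rollouts in reinforcement learning with verifiable rewards (RLVR) are drawn with truncation, the resulting drift can be corrected by renormalizing the learner or by adapting the baseline. The two perform alike in recent experiments. We show that in the worst case they are exponentially far apart. We study tabular softmax policies with plain gradient steps and one bounded baseline per prompt, which may depend on the task and on the whole training history. For every $p\in(1/2,1)$ we construct tasks with responses of $L+1$ tokens, and initial policies, on which exact sampling and renormalized top-$p$ sampling reach reward $1-\varepsilon$ in time $O(1)$, where time is the sum of the step sizes. Under uncorrected top-$p$ sampling, every such baseline leaves the reward at most $\varepsilon$ for time $\Omega(p^{-L})$, and this order is attained on these tasks. The bounds hold with probability $1-\varepsilon$ for sampled groups of any size, provided the squared step sizes sum to at most $c/L^2$. The cause is a *screening law*: each position at the truncation threshold passes on only a fraction $p$ of a sustained negative advantage. For top-$k$ sampling we analyze the expected update on a task with one random observation. There, every bounded baseline must either raise the entropy of a prefix to its maximum or stall for a time exponential in the vocabulary size.

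## 1 Introduction

Some RLVR pipelines sample with top-$p$ (Holtzman et al., 2020) or top-$k$ truncation but differentiate the untruncated policy. The baseline then affects the expected update. A positive mean advantage at a prefix *pulls* the policy toward the sampler, and a negative one *pushes* it away (Le Roux et al., 2025; Marek & Ryabinin, 2026). Wang, Steeves and Liu (2026) prove that, at first order, a pull lowers entropy and a push raises it.

They also compare two kinds of correction. One renormalizes the learner over the kept tokens, which removes the drift at every prefix. The other changes only the advantages: their gap-weighted baseline, GapW, cancels the first-order entropy drift of each group. After 100 steps, their 2B model reaches 69.2% held-out accuracy with renormalization, 68.7% with GapW, and 70.4% with an adaptive shift per batch. They recommend renormalization, with the adaptive baselines as a fallback.

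How good can the fallback become? One number cannot cancel the drift at all prefixes at once, but this does not settle the question. A baseline can vary over time. It could serve one prefix now and another later, or undo an earlier pull with a push. We know of no lower bound for truncated sampling that covers such schedules.

We show that no bounded schedule closes the gap. Under top-$p$ sampling, a pull passes through confident positions without loss, whereas a sustained push is absorbed along the way. A short pull can therefore remove a correct token from the nucleus at the end of a response, and reversing it takes exponentially long. We construct a task on which no baseline can avoid that pull.

Our contributions, all for tabular softmax policies and bounded baselines, are:

- A lower bound of order $p^{-L}$ on training time for every baseline under top-$p$ sampling, with sampled groups and small square-summable steps. It is tight on our tasks, which renormalization and exact sampling solve in time independent of $L$ (Section 3.1).
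- The screening law behind it, which follows from an exact identity for a single update (Sections 3.2 and 3.3).
- A top-$k$ task with a random observation on which, for the expected update, every baseline leads to an entropy explosion or an exponential stall (Section 3.4).

## 2 Setup

**Policy and sampler.** Each prefix $s$ has a finite set of admissible tokens, its own logits $z(s)$, and the policy $\pi=\mathrm{softmax}(z(s))$. Top-$p$ sorts the tokens by probability and keeps the shortest initial segment of mass at least $p$. Top-$k$ keeps the first $k$. Ties are broken arbitrarily. The sampler $\mu$ is $\pi$ conditioned on the kept set.

**Updates.** Let $\mathcal F_n$ be the history before step $n$. At that step, $G$ responses $y_i$ are drawn from $\mu$. Response $i$ receives a reward $r_i\in[0,1]$ with mean $q(y_i)$ and an advantage $A_i$. The *uncorrected* learner applies

$$\Delta z(s)=\frac{\eta_n}{G}\sum_{i:\ y_i\text{ visits }s}A_i\,\big(e_{y_i(s)}-\pi(\cdot\mid s)\big),\tag{1}$$

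where $y_i(s)$ is the token emitted at $s$. The *renormalized* learner replaces $\pi$ by $\mu$ in (1). *Exact sampling* uses (1) with $\mu=\pi$.

The step size $\eta_n\ge0$ may depend on $\mathcal F_n$. Training *time* is $t_n=\sum_{m<n}\eta_m$, and $J_n$ is the expected reward of a response drawn from the sampler at step $n$.

**Baselines.** We allow a broad class of rules.

**Definition 1.** A *$B$-bounded baseline rule* is any way of choosing advantages such that $|A_i|\le B$ and

$$\mathbb E[A_i\mid\mathcal F_n,y_i]=q(y_i)-b_n$$

for some $\mathcal F_n$-measurable number $b_n$.

The rule may know the task and all logits, and it may plan ahead. The definition covers fixed and adaptive shifts. It covers GapW and the per-batch shift when their weighted means are computed in expectation or leave-one-out.

For fixed $G\ge2$ it also covers the group mean and, with binary rewards, standard-deviation normalization (Shao et al., 2024). These give $\mathbb E[A_i\mid\mathcal F_n,y_i]=\alpha_n(q(y_i)-b_n)$, with $\alpha_n$ between two positive constants that depend on $G$, and $\alpha_n$ can be moved into the step size.

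Our responses can be padded to equal length with forced tokens. The length-weighted baseline of Hao et al. (2025) then equals the group mean.

## 3 A Screening Law for Baselines

Proofs are in Appendix A.

### 3.1 The task and the lower bound

Fix $p\in(1/2,1)$, $\varepsilon\in(0,1/2)$ and $B\ge1$. Put $\rho=\varepsilon/2$ and $\Lambda^*=\log\frac p{1-p}$. Let $h>0$ be a small constant that depends only on $p,\varepsilon,B$.

A response first passes positions $1,\dots,L$. Each has two tokens: one continues, and the other ends the response with reward zero. Let $\Lambda_j$ be the logit of the continuing token minus that of the other, and let $\theta_j=1/(1+e^{-\Lambda_j})$ be its probability. Initially,

$$e^{\Lambda_j}=e^{\Lambda^*}+h^2(L-j)^2\quad(j<L),\qquad \Lambda_L=\Lambda^*-h.$$

Position $L+1$ is the *answer prefix*, with $V=\lceil h^{-2}\rceil+2$ tokens:

| Token | Initial probability | Mean reward |
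|---|---|---|
| Default guess $0$ | $p-h^2$ | $\rho$ |
| Correct answer $g$ | $2h^2$ | $1$ |
| Each of $V-2$ tail tokens | $(1-p-h^2)/(V-2)$ | $\rho$ |

A mean reward of $\rho$ may be deterministic partial credit or a binary reward paid with probability $\rho$. The correct answer starts inside the nucleus.

**Theorem 1 (No bounded baseline matches renormalization).** There are constants $h,c,K>0$, depending only on $p,\varepsilon,B$, with the following property. Let $L,G\ge1$, and let the step sizes satisfy $\sum_n\eta_n^2\le c/L^2$. On the task above, each of the following statements holds with probability at least $1-\varepsilon$.

- **(a)** With top-$p$ sampling, the uncorrected learner, and any given $B$-bounded baseline rule, $J_n\le\varepsilon$ for all $n$ with $t_n\le c\,p^{-L}$.
- **(b)** With renormalized top-$p$ sampling or with exact sampling, and any given $B$-bounded baseline rule, $J_n\ge1-\varepsilon$ for all $n$ with $t_n\ge K$.
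- **(c)** With top-$p$ sampling, the uncorrected learner, and a suitable $1$-bounded baseline rule, $J_n=1$ for all $n$ with $t_n\ge Kp^{-L}$.

The best baseline thus needs time $\Theta(p^{-L})$ on these tasks. The separation also holds for the number of steps. With $\eta_n$ a small multiple of $L^{-1}(n+1)^{-2/3}$, the learners in (b) need $O(L^3)$ steps. By Cauchy–Schwarz, the stall in (a) covers all $n\le cL^2p^{-2L}$ under every admissible schedule.

### 3.2 Advantage at one position

Call position $j\le L$ *closed* if $\theta_j\ge p$, so that the sampler always continues. Call it *open* if $1/2<\theta_j<p$, so that both tokens are kept. The advantage that arrives at position $j$ in one step, and its running total, are

$$a_j=\frac{\eta_n}{G}\sum_{i:\ y_i\text{ reaches }j}A_i,\qquad C_j(n)=\sum_{m<n}a_j(m).$$

By (1), $\Delta\Lambda_j=2(a_{j+1}-\theta_ja_j)$. Define

$$Y(\Lambda)=\tfrac12\big(\Lambda-\Lambda^*+e^{\Lambda}-e^{\Lambda^*}\big),\qquad\text{so that}\qquad Y'(\Lambda_j)=\frac1{2(1-\theta_j)}.$$

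For small steps, $Y$ is the total push that a closed position can take before it opens. The same integral gives the takeoff time in Proposition 2 of Wang et al. (2026). Substituting for $\Delta\Lambda_j$ and $Y'$ gives an identity that holds for every sampled group:

$$a_{j+1}=p\,a_j+(1-p)\,Y'(\Lambda_j)\,\Delta\Lambda_j+\xi_j,\qquad \xi_j=\frac{p-\theta_j}{1-\theta_j}\,(a_{j+1}-a_j).\tag{2}$$

The residual $\xi_j$ vanishes at a closed position, where $a_{j+1}=a_j$. It is small at an open position near the threshold.

### 3.3 From positions to responses: screening

A push cannot drive a position far below the threshold. Once the position opens, its wrong token is sampled, and the reward signal moves it back. We can therefore sum (2) over steps and positions.

In the next statement, $O(\cdot)$ hides constants that depend only on $p,\varepsilon,B$. Let $R_n=\sum_{m<n}\eta_mJ_m$.

**Proposition 1 (Screening law).** In the setting of Theorem 1(a), with probability at least $1-\varepsilon/2$, for all $n$,

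$$C_{L+1}(n)=p^LC_1(n)+(1-p)\sum_{j=1}^Lp^{L-j}\big[Y(\Lambda_j(n))-Y(\Lambda_j(0))\big]+O(h^2)\tag{3}$$

and

$$C_{L+1}(n)\ \ge\ \min\{(1-p)R_n,\ h/2\}-Bp^Lt_n-O(h^2).\tag{4}$$

The baseline controls $C_1$. A pull raises the terms $Y(\Lambda_j)$, which have no upper bound, and so it reaches the answer prefix. A push can lower them only to about zero. After that it arrives multiplied by $p^L$.

The first term of (4) is a pull that no baseline avoids. It arises because responses fail at position $L$ until that position is learned, so the survivors carry more advantage than the group as a whole.

*Proof idea for Theorem 1(a).* The forced pull has size $h/2$, while the default guess is only $h^2$ short of filling the nucleus. During the pull, sampled alternatives move the answer logits by only $O(h^2)$. The nucleus therefore shrinks to the default guess. From then on the answer prefix moves back and forth along one curve, up to small errors, with $C_{L+1}$ as its coordinate. By (4), returning along that curve takes time $\Omega(p^{-L})$. ∎

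### 3.4 Under top-$k$, learning requires an explosion or a long wait

Top-$k$ does not cap the discarded mass, and the obstruction takes another form. We add rewards to the model with two classes of prefixes in Wang et al. (2026).

Each rollout starts with a random observation, such as the result of a tool call, on which the baseline does not depend. The policy then emits one of $V$ tokens.

- With probability $\rho$ it is at an *error prefix*, where all rewards are zero. Initially $k$ tokens have logit $2\log V$ and the rest have logit $0$.
- Otherwise it is at an answer prefix, where $g$ has reward $1$ and all other tokens have mean reward $\rho$. Initially $z_0=3\log V$, $z_g=\log2$, and the other logits are $0$.

We use the expected update $\dot z(s)=\Pr(s)\,\mathbb E_{y\sim\mu}[(q(s,y)-b(t))(e_y-\pi)]$, with any measurable baseline $|b(t)|\le B$. The result applies to every absolutely continuous solution, with ties broken in any way, including at random.

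**Theorem 2 (Explosion or stall).** Fix $k\ge2$, $\varepsilon\in(0,1/2)$ and $B\ge1$, and put $\rho=\varepsilon/2$. There is $c>0$ such that the following hold for all large $V$.

- **(a)** With top-$k$ sampling and the uncorrected learner, if the expected reward exceeds $\varepsilon$ at a time $t\le e^{cV}$, then the entropy at the error prefix has reached $\log V$ by time $t$.
- **(b)** With renormalized top-$k$ sampling or with exact sampling, the expected reward reaches $1-\varepsilon$ in time $O(V^3)$. At both prefixes the entropy stays at most $\log k+o(1)$ as $V\to\infty$.

*Proof idea.* To learn $g$ quickly, the baseline must offset the pull on the default guess. The same baseline pushes the error prefix, which becomes uniform after a total push of $O(V)$. That is too little to move the answer prefix. ∎

## 4 Baselines in Practice

Our results give a worst-case reason to prefer corrections in the learner. Theorem 1 includes the baseline that cancels the expected first-order entropy drift at every step, so such cancellation does not guarantee that the policy learns. Theorem 2 shows that bounded entropy and fast learning can be incompatible goals for a baseline. Neither contradicts the experiments of Wang et al. (2026), and we report no experiments of our own.

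The results have the following limits:

- They concern tabular logits and plain gradient steps, without importance ratios. They treat top-$p$ and top-$k$ separately.
- In Theorem 1 the correct answer starts near the edge of the nucleus. The margin and the vocabulary size do not depend on $L$, but we have not optimized them.
- A constant step size $\eta$ is covered for only $c/(L\eta)^2$ steps.
- Baselines that depend on the prefix are not covered, and some such restriction is needed. An exact value function gives the same expected update as renormalization (Marek & Ryabinin, 2026).

## 5 Related Work

**Baselines and mismatch.** The closest work is Wang et al. (2026). In a model with fixed advantages, they show that a constant compensation smaller than the push only delays an explosion, and that adaptive cancellation holds entropy constant at first order. We bound what any bounded adaptive baseline can achieve in reward.

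Renormalization appears as sampling-mask replay (DeepSeek-AI, 2025) and as score centering (Marek & Ryabinin, 2026). The latter authors observe that group centering leaves a drift at individual prefixes, and the forced pull in (4) is an instance of it. Han and Hu (2026) analyze the bias of the group mean under regularized token ratios. Liu (2026) characterizes the weighted and centered updates that are invariant to baseline shifts. Li et al. (2026) prove a bias floor for bounded importance weights, and Cao et al. (2026) give necessary conditions for the optimum to remain stationary. These statements concern one update or one stationary point, whereas ours bounds the training time of every schedule.

**Slow convergence of policy gradients.** Li et al. (2021) construct discounted problems on which softmax policy gradient is exponentially slow even with exact gradients. Our tasks are easy under exact sampling, so the slowdown comes from the mismatch. The choice of baseline can decide whether natural policy gradient converges (Chung et al., 2021; Mei et al., 2022), and it shapes the limit of off-policy REINFORCE (Arnal et al., 2025). On the tasks of Theorem 1, every bounded choice is slow.

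## 6 Conclusion

Under top-$p$ sampling, positions at the truncation threshold absorb negative advantage before it reaches later prefixes. For tabular policies trained with small steps, this can make every bounded baseline slower than renormalization by a factor of order $p^{-L}$. Under top-$k$ sampling, in the expected dynamics, an entropy explosion can be the only way for a bounded baseline to learn quickly. Whether screening persists with shared parameters and adaptive optimizers remains open.

## A Proofs

In A.1–A.3, constants in $O(\cdot)$ depend only on $p,\varepsilon,B$. They do not depend on $h,V,L,G,n$ or the rule. We take $h$ small in terms of these constants, and then take $c\le h^4$. With $\sigma=\sqrt c/L$ we have

$$\sum_n\eta_n^2\le\sigma^2,\qquad \eta_n\le\sigma,\qquad L\sigma\le h^2.$$

The *mean increment* of a process is the conditional expectation of its increment given $\mathcal F_n$. Its *martingale part* is the sum of its increments minus their means. We omit the step index when it is clear.

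### A.1 Positions stay near the threshold

Let $d_j$ be the probability that a sampled response reaches position $j$. Every rewarded response reaches all positions, so

$$\mathbb E[a_j\mid\mathcal F_n]=\eta_n(J_n-b_nd_j),\qquad J_n\ge\rho\,d_{L+1}.$$

If both tokens at $j$ are kept, then $d_{j+1}=\theta_jd_j$ and the baseline cancels:

$$\mathbb E[\Delta\Lambda_j\mid\mathcal F_n]=2\eta_n(1-\theta_j)J_n.\tag{5}$$

In all cases $|\Delta\Lambda_j|\le2B\eta_n$. Write $D_j=(\Lambda^*-\Lambda_j)_+$.

**Lemma 1.** Under top-$p$ sampling with the uncorrected learner, with probability at least $1-\varepsilon/4$, for all $n$,

$$\sum_{j<L}D_j(n)=O(h^2),\qquad D_L(n)\le\big(h-2(1-p)R_n\big)_++O(h^2).$$

In particular $\sum_jD_j\le2h<\Lambda^*$, so every position is open or closed.

*Proof.* Let $M_j$ be the supremum of the absolute value of the martingale part of $\Lambda_j$. Doob's $L^2$ inequality gives $\mathbb E M_j\le4B\sigma$. By Markov's inequality, $\sum_jM_j=O(h^2)$ with probability at least $1-\varepsilon/4$. We work on this event and use induction on $n$.

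Suppose that $D_j(n)>0$. Let $m\le n$ be the start of the current run of steps on which $D_j>0$. By induction, position $j$ is open on steps $m,\dots,n-1$. By (5), its mean increments there are at least $2(1-p)\eta J\ge0$.

If $m\ge1$, then $D_j(m)\le2B\sigma$, and hence $D_j(n)\le2B\sigma+2M_j$. If $m=0$, then $j=L$ and $D_L(n)\le h-2(1-p)R_n+M_L$. These bounds and $L\sigma\le h^2$ give the claim. ∎

The function $\log\theta_j$ is $1$-Lipschitz in $\Lambda_j$. Whenever $\sum_jD_j\le2h$, the sampler therefore continues at position $j$ with probability at least $pe^{-D_j}$, and

$$d_{L+1}\ge e^{-2h}p^{L+1-j}d_j\qquad(1\le j\le L).\tag{6}$$

### A.2 Proof of Proposition 1

**The residuals.** Let $N$ be the first step with $\sum_jD_j>2h$. On the event of Lemma 1, $N=\infty$. We always have $D_j(n+1)^2\le(D_j(n)-\Delta\Lambda_j)^2$. For $n<N$, a position with $D_j>0$ is open, so (5) gives

$$\mathbb E[D_j(n+1)^2\mid\mathcal F_n]\le D_j(n)^2-4(1-p)\eta_nJ_nD_j(n)+4B^2\eta_n^2.$$

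Summing over $j$ and $n<N$ yields

$$\mathbb E\sum_{n<N}\eta_nJ_n\sum_jD_j(n)\le\frac{h^2+4B^2L\sigma^2}{4(1-p)}=O(h^2).\tag{7}$$

At an open position, $|a_{j+1}-a_j|$ is at most $B\eta_n$ times the fraction of responses that fail at $j$. That fraction has conditional mean $d_j(1-\theta_j)$, and $p-\theta_j\le D_j$. Hence, for $n<N$,

$$\mathbb E\big[|\xi_j|\,\big|\,\mathcal F_n\big]\le B\eta_nd_jD_j.$$

This also holds at a closed position, where $\xi_j=0$. By (6), $p^{L-j}d_j=O(J_n)$. So (7) and Markov's inequality give

$$\sum_{n<N}\sum_jp^{L-j}|\xi_j(n)|=O(h^2)$$

with probability at least $1-\varepsilon/4$. We work on the intersection of this event with that of Lemma 1.

**The discretization.** Taylor's theorem gives

$$|\Delta Y(\Lambda_j)-Y'(\Lambda_j)\Delta\Lambda_j|\le\tfrac14e^{\Lambda_j+|\Delta\Lambda_j|}(\Delta\Lambda_j)^2.$$

At an open position $\Lambda_j<\Lambda^*$. At a closed position $|\Delta\Lambda_j|=2(1-\theta_j)|a_j|\le2B\eta_ne^{-\Lambda_j}$. In both cases the error is $O(\eta_n^2)$.

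**Summation.** Multiply (2) by $p^{L-j}$ and sum over positions and steps. The advantages telescope, because $\sum_jp^{L-j}(a_{j+1}-pa_j)=a_{L+1}-p^La_1$. The Taylor errors total $O(\sigma^2)$. This proves (3).

For (4) we use $|C_1(n)|\le Bt_n$ and three facts about $Y$:

- $(1-p)Y(\Lambda_j)\ge-D_j/2$, since $0<Y'\le1/(2(1-p))$ below $\Lambda^*$ and $Y\ge0$ above it.
- $Y(\Lambda_j(0))\le h^2(L-j)^2$ for $j<L$, and $\sum_{i\ge1}p^ii^2=O(1)$.
- $(1-p)Y(\Lambda_L(0))=-h/2+O(h^2)$.

With the first bound of Lemma 1, these turn (3) into

$$C_{L+1}(n)\ge\tfrac12\big(h-D_L(n)\big)-Bp^Lt_n-O(h^2).$$

The second bound of Lemma 1 now gives (4). ∎

### A.3 Proof of Theorem 1(a)

Here $\pi$ and $\mu$ refer to the answer prefix, and $\|\cdot\|$ is the maximum norm or its operator norm. Inequalities between vectors are coordinatewise. For $v\ne0$ put

$$w_v=z_0-z_v,\qquad x(w)=1-\pi_0,\qquad f_v(w)=x(w)+\pi_v.$$

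Let $\nu_n$ be $\eta_n$ times the fraction of the group that reaches the answer prefix and emits a token other than $0$. Writing $e_y-\pi=(e_0-\pi)+(e_y-e_0)$ in (1) gives

$$\|w(n+1)-w(n)-a_{L+1}f(w(n))\|\le2B\nu_n.\tag{8}$$

Let $\phi_\tau$ be the flow of $\dot w=f(w)$. We have $x\le f_v\le2x$ and

$$\frac{\partial f_v}{\partial w_u}=(\pi_v-\pi_0)\pi_u-\pi_v\mathbf 1[u=v].\tag{9}$$

Thus $\|\mathrm Df\|\le2x$, and the flow exists for all real $\tau$. Every $w_v$ increases along it, and so does $\pi_0$.

A baseline can pull the answer prefix very far before pushing it back. The next lemma controls the errors made on the way.

**Lemma 2.** If $\tau\ge0$ and $\pi_0\ge1/2$ at $\phi_{-\tau}(w)$, then $\|\mathrm D\phi_{-\tau}(w)\|\le1/x(w)$.

*Proof.* The matrix $Q(u)=\mathrm D\phi_{-u}(w)$ solves $Q'=-\mathrm Df(\phi_{-u}(w))\,Q$ with $Q(0)=I$. For $u\le\tau$ we have $\pi_0\ge1/2$, so by (9) all entries of $-\mathrm Df$ are nonnegative. Hence all entries of $Q(\tau)$ are nonnegative.

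A flow carries its own vector field, so $Q(\tau)f(w)=f(\phi_{-\tau}(w))\le\mathbf 1$. Since $f(w)\ge x(w)\mathbf 1$, every row sum of $Q(\tau)$ is at most $1/x(w)$. ∎

**Removing the accumulated pull.** Define

$$\tau_n=C_{L+1}(n)+h,\qquad \hat w(n)=\phi_{-\tau_n}(w(n)).$$

Let $N'$ be the first step with $\tau_n<0$ or $\|\hat w(n)-\hat w(0)\|>h$. Since $\|f\|\le2$, we have $\|\hat w(n)-w(0)\|\le3h$ for $n<N'$. We claim that

$$\|\hat w(n+1)-\hat w(n)\|=O(\eta_n^2+\nu_n)\qquad\text{if }n<N'\text{ and }\tau_{n+1}\ge0.\tag{10}$$

Put $x=x(w(n))$ and $\tilde w=\phi_{a_{L+1}}(w(n))$, so that $\phi_{-\tau_{n+1}}(\tilde w)=\hat w(n)$. The function $\log x(\cdot)$ is $1$-Lipschitz, so $x(\cdot)$ is within a constant factor of $x$ at distance $O(\eta_n)$ from $w(n)$. By (8) and $\|\mathrm Df\cdot f\|\le4x(\cdot)^2$, the segment from $\tilde w$ to $w(n+1)$ has length $O(\eta_n^2x^2+\nu_n)$.

Map this segment by $\phi_{-\tau_{n+1}}$. Its image starts at $\hat w(n)$, where $\pi_0\ge p-O(h)$. By Lemma 2, the image up to its first point with $\pi_0=1/2$ has length $O(\eta_n^2+\nu_n/x)$. If $\nu_n>0$, then the nucleus contains a second token, so $x>1-p$. The length is therefore $O(\eta_n^2+\nu_n)=O(h^2)$. This is too short to reach $\pi_0=1/2$, so the bound covers the whole image. This proves (10).

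**Early steps.** For $n<N'$ we have $w(n)\ge\hat w(n)\ge w(0)-3h\mathbf 1$. It follows that

$$\pi_0\ge p-O(h),\qquad \max_{v\ne0}\pi_v=O(h^2).\tag{11}$$

If the nucleus is not $\{0\}$, its mass is thus at most $p+O(h^2)$. Hence $1-\mu_0=O(h)$, and

$$\mathbb E[\nu_n\mid\mathcal F_n]=\eta_nd_{L+1}(1-\mu_0)=O(h\,\eta_nJ_n).$$

Call step $n$ *early* if $(1-p)R_n<h/2$. The sum of $\eta_nJ_n$ over early steps is $O(h)$. By Markov's inequality, with probability at least $1-\varepsilon/4$,

$$\sum_{n<N',\ n\text{ early}}\nu_n=O(h^2).\tag{12}$$

**Later steps.** We work on the event where (4) and (12) hold, which has probability at least $1-\varepsilon$. We show by induction that every $n$ with $t_n\le h^2p^{-L}$ satisfies $n<N'$, and that $\nu_n=0$ unless $n$ is early.

Assume this for all earlier steps. By (4), $\tau_m\ge h-O(h^2)\ge0$ for all $m\le n$. Summing (10) and using (12) gives

$$\|\hat w(n)-\hat w(0)\|=O(\sigma^2+h^2)=O(h^2).$$

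Thus $n<N'$.

If $n$ is not early, (4) gives $\tau_n\ge3h/2-O(h^2)\ge5h/4$. The map $\phi_{5h/4}$ is $O(1)$-Lipschitz, and $x(w(0))>1-p$. Therefore

$$w(n)\ge\phi_{5h/4}(\hat w(n))\ge\phi_{h/4}(w(0))-O(h^2)\mathbf 1\ge w(0)+\Big(\frac{(1-p)h}4-O(h^2)\Big)\mathbf 1.$$

The log-odds of token $0$ equal $-\log\sum_{v\ne0}e^{-w_v}$ and start at $\Lambda^*-O(h^2)$. At step $n$ they exceed $\Lambda^*$. So the nucleus is $\{0\}$ and $\nu_n=0$, which completes the induction.

For all these $n$, (11) gives $J_n\le\rho+\pi_g/p\le\rho+O(h^2)\le\varepsilon$. Since $c\le h^2$, part (a) follows. ∎

### A.4 Proof of Theorem 1(b) and (c)

Now $h$ and $V$ are fixed, and constants may depend on them. By Doob's inequality, the martingale parts of all $\Lambda_j$ and all answer logits stay in $[-h^2,h^2]$, except with probability at most $4B^2(L+V)\sigma^2/h^4$. Choose $c$ so that this is at most $\varepsilon/2$ for all $L$, and work on the remaining event.

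Let $q_v$ be the mean reward of answer token $v$, and let $\bar q=\rho+(1-\rho)\mu_g$. Call a step *centered* if

$$\mathbb E[\Delta z_v\mid\mathcal F_n]=\eta_nd_{L+1}\mu_v(q_v-\bar q)\qquad\text{for all }v.$$

All steps are centered under renormalization or exact sampling. An uncorrected step is centered if $b_n=\bar q$.

**Lemma 3.** Under top-$p$ or exact sampling, suppose that all steps before $n$ are centered. Then $\mu_g(n)\ge\pi_g(n)\ge h^2$, and for $m\le n$,

$$\operatorname{logit}\pi_g(n)\ge\operatorname{logit}\pi_g(m)-4h^2+(1-\rho)\sum_{i=m}^{n-1}\eta_i\,d_{L+1}(i)\,\mu_g(i)\big(1-\mu_g(i)\big).\tag{13}$$

*Proof.* The mean increment of $z_g$ is $(1-\rho)\eta\,d_{L+1}\mu_g(1-\mu_g)$. That of any other $z_v$ is $-(1-\rho)\eta\,d_{L+1}\mu_g\mu_v\le0$. So between steps $m$ and $n$, each difference $z_g-z_v$ grows by at least the last term of (13) minus $4h^2$. This gives (13), and $m=0$ gives $\pi_g\ge h^2$. It also keeps $g$ above every tail token, since that difference starts above $\log4$.

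It remains to show that $\pi_0<p$, for then $g$ is in the nucleus. The mean increment of $w_v=z_0-z_v$ is nonpositive whenever $w_v>0$, because then $\mu_0\ge\mu_v$. If $w_v$ has always been positive, then $w_v(n)\le w_v(0)+2h^2$. Otherwise, starting from its last nonpositive value gives $w_v(n)\le2B\sigma+4h^2\le w_v(0)$. Hence

$$\operatorname{logit}\pi_0\le\operatorname{logit}(p-h^2)+2h^2<\Lambda^*,$$

since the logit function has slope at least $4$. ∎

Under top-$p$, while $\pi_g<p$, the most probable other token is also kept, so $1-\mu_g\ge(1-p)/V$. By Lemma 3, centered steps therefore bring $\pi_g$ to at least $p$ before $\sum\eta\,d_{L+1}$ exceeds a constant $K_0$.

**Renormalization.** A prefix with one kept token receives no update, so positions $j<L$ stay closed. Position $L$ obeys (5) until it closes, and $\Lambda_L\ge\Lambda^*-h-h^2>0$. Thus $d_{L+1}\ge1/2$ and $J\ge\rho/2$, and position $L$ closes in bounded time. The answer prefix reaches $\pi_g\ge p$ by time $2K_0$ and is then frozen. After both events, $J=1$.

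**Exact sampling.** Equation (5) holds at all positions, so $\Lambda_j(n)\ge\Lambda_j(0)-h^2$. Also

$$d_{L+1}\ge\exp\Big(-\sum_je^{-\Lambda_j}\Big),\qquad\sum_je^{-\Lambda_j(0)}\le1+\sum_{i\ge1}(hi)^{-2}.$$

So $d_{L+1}$ and $J$ are bounded below, uniformly in $L$ and $n$.

Fix $M>0$. While $\Lambda_j\le M$, its mean increment is at least $2\eta J/(1+e^M)$. Hence every $\Lambda_j$ exceeds $M$ within a time that does not depend on $j$ or $L$, and it stays above $M-2h^2$ afterwards. From then on,

$$\sum_je^{-\Lambda_j}\le e^{2h^2}\Big(e^{-M}+\sum_{i\ge1}\min\{e^{-M},(hi)^{-2}\}\Big),$$

which tends to zero as $M\to\infty$. Likewise, by (13) with $\mu=\pi$, $\operatorname{logit}\pi_g$ exceeds $M$ in bounded time and stays above $M-4h^2$. For large $M$ we get $J\ge d_{L+1}\pi_g\ge1-\varepsilon$ from a bounded time on. This proves (b).

**A baseline that attains the bound.** Use $A_i=r_i-\bar q$ until $\pi_g\ge p$ for the first time, and $A_i=r_i$ afterwards. We also assume the event of Lemma 1, so (6) gives $d_{L+1}\ge e^{-2h}p^L$ throughout. The first phase is centered and ends by time $e^{2h}K_0p^{-L}$.

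In the second phase, a response with nonzero advantage continues at every position, ends in $g$, and has advantage $1$. So no $\Lambda_j$ decreases, and neither does $\pi_g$. An open position has $D_j\le2h$, and its mean increment is at least $2(1-p)e^{-2h}p^L\eta$. All positions therefore close within a further time $O(p^{-L})$, after which $J=1$. This proves (c). ∎

### A.5 Proof of Theorem 2

Here constants depend only on $k,\varepsilon,B$.

**Part (a): the error prefix.** The logits keep their two levels as long as the difference $\Lambda$ between the levels is positive. If $x_e=(V-k)/(ke^\Lambda+V-k)$ is the discarded mass, then $\mu-\pi$ equals $x_e/k$ on each kept token and $-x_e/(V-k)$ on each other token. As in Wang et al. (2026, Proposition 2), this gives

$$\dot\Lambda=-\rho\,b\,\kappa x_e,\qquad\kappa=\frac1k+\frac1{V-k}.$$

The policy is uniform when $\Lambda=0$. Until that happens,

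$$\rho\int_0^tb\le\int_0^{2\log V}\frac{d\Lambda}{\kappa x_e}\le k\Big(2\log V+\frac{kV^2}{V-k}\Big)\le3k^2V.\tag{14}$$

**Part (a): the answer prefix.** Put $x=1-\pi_0$ and $\ell=\operatorname{logit}\pi_0$, so that $e^{\ell(0)}=V^2$. Let $T$ be the first time at which one of three things happens: the error prefix becomes uniform, $e^\ell$ falls to $V$, or the range of the logits $z_v$ with $v\ne0$ grows to $2$.

Before $T$, token $0$ is kept, and $\pi_v,\mu_v=O(x/V)$ for $v\ne0$. Only $k$ tokens are kept, so $1-\mu_0=O(x/V)$ as well. The update is

$$\dot z_v=(1-\rho)\big[\mu_v(q_v-b)-\pi_v(\bar q-b)\big].$$

It gives $\dot z_v=O(x/V)$ for $v\ne0$, and $\dot z_0=(1-\rho)x(\rho-b)+O(x/V)$. Since $1+e^\ell=1/x$,

$$\frac d{dt}\big(e^\ell+\ell\big)=(1-\rho)(\rho-b)+O(1/V).$$

Integrating and using (14), for large $V$ and $t\le T$,

$$2e^\ell\ge e^\ell+\ell\ge V^2+\frac{\rho t}4-\frac{3k^2V}\rho\ge\frac{V^2}2+\frac{\rho t}4.$$

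So $e^\ell$ does not fall to $V$. Moreover $x=O(1/(1+t))$, so the range of the other logits is at most $\log2+O(\log(1+t)/V)$. For small $c$, this is below $2$ whenever $t\le e^{cV}$.

Thus $T\le e^{cV}$ is possible only if the error prefix is uniform at time $T$. Before $T$, the reward is at most $\rho+\mu_g\le\varepsilon$. This proves (a).

**Part (b).** The expected update at the error prefix is zero, so its entropy stays at $\log k+o(1)$. At the answer prefix, $\dot z_v=(1-\rho)\mu_v(q_v-\bar q)$. Hence $z_g$ does not decrease and no other logit increases. Token $g$ stays among the two most probable tokens, so $\mu_g\ge\pi_g$.

While $\mu_g\le1-\rho$, the log-odds $u=\operatorname{logit}\pi_g$ are at most $\operatorname{logit}(1-\rho)$ and satisfy

$$\dot u\ge\dot z_g\ge\frac{\rho(1-\rho)^2}{1+e^{-u}}.$$

Since $e^{-u(0)}\le V^3$, this phase lasts for time $O(V^3)$. When it ends, the reward is at least $(1-\rho)^2\ge1-\varepsilon$.

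Finally, the sum of the logits is conserved and the tail logits do not increase, so $z_0+z_g$ does not decrease. Therefore $e^{z_0}+e^{z_g}\ge2\sqrt{2V^3}$, while the tail contributes at most $V$ to the normalizer. The tail mass is at most $V^{-1/2}$ at all times, and the entropy at the answer prefix is at most $\log2+o(1)$. ∎
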